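# Least Manipulable Voting Rules between Condorcet and Borda: Three Alternatives, Small Coalitions, Impartial Culture

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how rarely a voting rule on three alternatives can be manipulated when $n\to\infty$ voters have independent, uniformly random rankings. Consider first all anonymous rules that elect the common winner whenever Condorcet's method and the Borda count agree. The least probability that some coalition of at most $k=o(\sqrt n)$ voters can manipulate is asymptotic to $\frac{4}{3\sqrt{2\pi}}\,k/\sqrt n$. The amendment procedure attains this value, and no neutral rule in the class does. Consider next all anonymous Condorcet-consistent rules. The least probability that a random misreport by one voter is profitable is asymptotic to $\frac{\arccos(1/3)}{4\sqrt3\,\pi^{3/2}}/\sqrt n$. Maximin with alphabetical tie-breaking attains this value, and every rule that attains it agrees with maximin with probability tending to one.

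## Introduction

An electorate of $n$ voters must choose one of three alternatives $\{x,y,z\}$. Each voter holds one of the six strict rankings, and we write $xyz$ for $x\succ y\succ z$. A **profile** lists the rankings of all voters. A **voting rule** $F_n$ assigns a winner to each profile.

Let $a$, $b$, $c$ be the majority margins of $x$ over $y$, of $y$ over $z$, and of $z$ over $x$. Each ballot contributes to them as follows:

| | $xyz$ | $yzx$ | $zxy$ | $zyx$ | $xzy$ | $yxz$ |
|---|---|---|---|---|---|---|
| $a$ | $+1$ | $-1$ | $+1$ | $-1$ | $+1$ | $-1$ |
| $b$ | $+1$ | $+1$ | $-1$ | $-1$ | $-1$ | $+1$ |
| $c$ | $-1$ | $+1$ | $+1$ | $+1$ | $-1$ | $-1$ |

A **Condorcet winner** beats both of its rivals. There are two **cycles**, $a,b,c>0$ and $a,b,c<0$, in which no such alternative exists. Up to a common increasing affine change, the **Borda scores** of $x,y,z$ are $a-c$, $b-a$, $c-b$.

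We use four axioms.

**Anonymity** (denoted A) - The winner depends only on the number $n_P$ of voters holding each ranking $P$.

**Neutrality** (denoted N) - Renaming the alternatives renames the winner.

**Condorcet Consistency** (denoted CC) - A Condorcet winner is elected whenever there is one.

**Agreement** (denoted AG) - An alternative that is both the Condorcet winner and the unique Borda winner is elected.

AG is weaker than CC, and the Borda count satisfies it too. Three rules that satisfy CC will be of interest.

**The Amendment Procedure** - First $x$ faces $y$ in a majority vote, and then the winner faces $z$. Ties are broken alphabetically.

**Maximin** - The winner is the alternative whose worst margin against a rival is largest. Ties are broken alphabetically.

**Black's Method** - The Condorcet winner is elected if there is one. Otherwise a Borda winner is elected.

For example, at $(a,b,c)=(3,5,13)$ maximin elects $y$, while the other two rules elect $z$.

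Our starting point is the following result. Dasgupta and Maskin proved it for coalitions of all sizes, and Carlstein showed that small coalitions are enough.

***Theorem (Dasgupta and Maskin 2019; Carlstein 2020)*** *Take a continuum of voters, three alternatives, and a domain in which every alternative is second in some ranking. A rule that satisfies the Pareto principle, A and N, and that cannot be manipulated by arbitrarily small coalitions, is Condorcet's method or the Borda count.*

Carlstein also shows that no such rule exists once the domain strictly contains the three rankings of a cycle. So when all six rankings occur, some manipulation by small coalitions must be accepted. We ask which compromise between Condorcet and Borda makes it least likely.

Throughout, rankings are independent and uniformly distributed. This is the **impartial culture**. We use two standard measures of manipulability.

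**Manipulable Profiles** (denoted $M_k$) - $M_k(F_n)$ is the probability that some coalition of at most $k$ voters can misreport and obtain a winner that all its members prefer. For $k=1$ this is the index of Nitzan (1985) and Kelly (1988).

**Random Misreports** (denoted $R$) - $R(F_n)$ is the probability that voter 1 obtains a winner she prefers by replacing her ballot with an independent, uniformly random one. This is the manipulation power of Friedgut, Kalai, Keller and Nisan (2011).

Earlier comparisons have mostly been made within small families of rules. Saari (1990) showed that, in his model, the Borda count is the three-alternative positional rule least susceptible to small groups. Pritchard and Wilson (2009) found the asymptotic size of manipulating coalitions for positional rules, and Favardin and Lepelley (2006) compared particular rules. Maus, Peters and Storcken (2007) minimized the number of manipulable profiles over anonymous, onto rules that use only first places.

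For general rules, Friedgut et al. (2011), Isaksson, Kindler and Mossel (2012) and Mossel and Rácz (2015) give polynomial lower bounds, which do not identify an optimal rule. For coalitions of unlimited size, see Durand, de Panafieu and Perarnau (2026) on instant runoff, and the preprint arXiv:2612.50400, which improves on that rule. Brandt, Dong and Peters (2024) single out refinements of maximin among three-alternative Condorcet methods on other grounds, notably participation. I know of no earlier determination of the least value of $M_k$ or $R$ over all anonymous Condorcet-consistent rules in large electorates.

Our results concern sequences of rules, with $n\to\infty$ through any infinite set. A sequence satisfies an axiom **asymptotically** if the profiles at which it violates the axiom have probability tending to zero.

***Theorem 1*** *Let the rules $F_n$ satisfy A, and satisfy AG asymptotically. Let $1\le k=k_n=o(\sqrt n)$.*

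*(a) We have*
$$\liminf \frac{\sqrt n}{k}\,M_k(F_n)\ \ge\ \kappa_1=\frac{4}{3\sqrt{2\pi}}\approx 0.532 .$$

*(b) For the amendment procedure the limit is $\kappa_1$.*

*(c) If the limit is $\kappa_1$, then outside a set of vanishing probability $F_n$ settles each of the two cycles by a quota vote between two alternatives. The pair and the quota may depend on $n$ and on the cycle, and a constant outcome is allowed.*

*(d) There is an absolute constant $\delta>0$ such that, if $F_n$ also satisfies N asymptotically, the lower limit is at least $\kappa_1+\delta$.*

***Theorem 2*** *Let the rules $F_n$ satisfy A, and satisfy CC asymptotically.*

*(a) We have*
$$\liminf \sqrt n\,R(F_n)\ \ge\ \kappa_2=\frac{\arccos(1/3)}{4\sqrt3\,\pi^{3/2}}\approx 0.0319 .$$

*(b) For maximin the limit is $\kappa_2$.*

*(c) If the limit is $\kappa_2$, then $F_n$ agrees with maximin with probability tending to one.*

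The two measures therefore select different rules. Black's method, the most direct combination of Condorcet and Borda, is optimal for neither.

The competing rules need not be monotone, need not depend only on the margins, and need not be related for different $n$. Some axiom like AG is necessary, since a majority vote between two fixed alternatives is never manipulable. We do not find the best neutral rule for $M_k$, and we make no claim about other cultures or more alternatives.

The proof has three steps. Step 1 replaces a sequence of rules by a partition of a Gaussian space, so that manipulability becomes a weighted area of the walls between winners. It then bounds this area from below using vector fields. Steps 2 and 3 construct fields for which the bound is exact.

The geometric view of manipulation goes back to Saari (1990) and Isaksson et al. (2012). The division of a long deviation into short ones follows Carlstein (2020). The use of one vector field per region is the method of paired calibrations of Lawlor and Morgan (1994).

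## Step 1

We first reduce both theorems to the construction of two functions on $\mathbb R^3$.

**1.I Coordinates.** Put $\varepsilon=\sqrt{3/(4n)}$ and $h=k\varepsilon$. In Theorem 2, take $k=1$. Represent a profile by $v_P=\varepsilon(n_P-n/6)$. This is a point of the five-dimensional space
$$V=\Big\{v\in\mathbb R^6:\sum_P v_P=0\Big\}.$$

From now on $a,b,c$ are the margins multiplied by $\varepsilon$, unless we call them integer margins. They are linear functions on $V$. Write $s=a+b+c$ and $\Omega=\{a,b,c>0\}$. The word *cyclically* refers to the renaming $x\to y\to z\to x$, which sends $a\to b\to c\to a$.

Let $e_P$ be the coordinate vectors of $\mathbb R^6$, and define
$$\begin{aligned}
4E_a&=e_{xyz}-e_{yxz}+e_{zxy}-e_{zyx},\\
4E_b&=e_{yzx}-e_{zyx}+e_{xyz}-e_{xzy},\\
4E_c&=e_{zxy}-e_{xzy}+e_{yzx}-e_{yxz}.
\end{aligned}$$
The vector $E_a$ raises $a$ by one and fixes $b$ and $c$, and similarly for $E_b$ and $E_c$. The orthogonal complement of their span is the plane $a=b=c=0$.

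The limiting distribution of $v$ has density $\gamma\propto e^{-4|v|^2}$. This density is a product over the two subspaces. Under it, $(a,b,c)$ has density $c_0\rho$, where
$$\rho=e^{-(a^2+b^2+c^2+ab+bc+ca)},\qquad c_0=\frac1{\sqrt2\,\pi^{3/2}} .$$

The profiles lie on a translate of the lattice generated by the vectors $\varepsilon(e_Q-e_P)$. Extend $F_n$ to be constant on each lattice cell, and arbitrarily on cells that represent no profile. Let $f^n_w$ be the indicator of $\{F_n=w\}$. Let $Z_n$ be the union of the cells of profiles that at most $k$ voters can manipulate.

Fix a ball and let $n$ be large. Every lattice point in the ball is then a profile with all $n_P\ge n/7>k$. By Stirling's formula, its probability is $1+o(1)$ times the $\gamma$-measure of its cell, uniformly on the ball.

**1.II Passing to a limit.**

***Lemma 1*** *Suppose that $M_k(F_n)=O(h)$, or that $k=1$ and $R(F_n)=O(\varepsilon)$. Along a subsequence, the $f^n_w$ converge in $L^1(\gamma)$ to the indicators $f_w$ of a partition of $V$ into sets of locally finite perimeter.*

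*Proof.* In either case $Z_n$ has volume $O(h)$ in each ball $B$. In the second case this holds because, at a manipulable profile in $B$, a random misreport by a random voter is profitable with probability at least $1/42$.

Let $d=j\varepsilon(e_Q-e_P)$ with $1\le j\le k$. Let $r(v)$ be the number of alternatives that $P$ ranks below $F_n(v)$. If $r(v+d)>r(v)$, then $v\in Z_n$. So the positive part of $r(v+d)-r(v)$ has integral $O(h)$ over $B$.

The integral of $r(v+d)-r(v)$ itself is also $O(h)$, since it compares integrals over $B+d$ and $B$. Hence the set where $F_n(v+d)\ne F_n(v)$ has volume $O(h)$ in $B$.

Any vector $\tau$ with $|\tau|\le1$ is a sum of $O(1+|\tau|/h)$ such steps and a vector within one cell. The latter moves each point into one of boundedly many neighboring cells. Therefore
$$\int_B|f^n_w(v+\tau)-f^n_w(v)|\,dv\le C_B(|\tau|+h).$$
Since $h\to0$, the Kolmogorov–Riesz theorem gives a convergent subsequence. The limit satisfies the same bound with $h=0$, so it has locally bounded variation. ∎

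Write $F$ for the limiting rule. If AG or CC holds asymptotically, then $F$ obeys it almost everywhere.

We quote one result of geometric measure theory (Ambrosio, Fusco and Pallara 2000, Theorems 3.59 and 4.17).

*For a partition as in Lemma 1, there are disjoint Borel sets $\Sigma_{xy},\Sigma_{yz},\Sigma_{zx}$, the walls, with unit normals $\nu_{ww'}=-\nu_{w'w}$ pointing into the region of $w$, such that the distributional gradients are*
$$Df_w=\sum_{w'\ne w}\nu_{ww'}\,\mathcal H^4\big|_{\Sigma_{ww'}} .$$

Here $\Sigma_{ww'}=\Sigma_{w'w}$, and $\mathcal H^4$ is four-dimensional Hausdorff measure. Put $dS=\gamma\,d\mathcal H^4$.

**1.III The cost of a wall.** On $\Sigma_{yz}$, write $\nu=\nu_{yz}$, a vector with one coordinate for each ranking. Let $U_{yz}=\{xyz,yxz,yzx\}$ be the rankings that prefer $y$ to $z$, and let $U_{zy}$ be the other three. Define
$$\sigma_1(\nu)=\big[\max\nu-\min(\nu_{xyz},\nu_{yxz})\big]+\big[\max(\nu_{zxy},\nu_{zyx})-\min\nu\big],$$
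$$\sigma_2(\nu)=\operatorname{osc}_{U_{yz}}\nu+\operatorname{osc}_{U_{zy}}\nu+\sum_{P\in U_{yz},\,Q\in U_{zy}}(\nu_Q-\nu_P)_+ ,$$
where osc is the maximum minus the minimum. Define the costs on the other two walls cyclically.

Let $C_i^+$ be the integral of $\sigma_i\,dS$ over the parts of the three walls that lie in $\{s>0\}$. Exchanging the names $y$ and $z$ reverses the sign of $s$ and preserves all our hypotheses. Let $C_i^-$ be the value of $C_i^+$ after this exchange.

***Lemma 2*** *Along the subsequence of Lemma 1,*
$$\liminf \frac{M_k(F_n)}{h}\ge C_1^++C_1^-,\qquad\text{and, for }k=1,\qquad \liminf \frac{18\,R(F_n)}{\varepsilon}\ge C_2^++C_2^- .$$

*Proof.* We may assume that the lower limit in question is a finite limit. For a fixed vector $d$, the quotient $h^{-1}[f^n_w(v+hd)-f^n_w(v)]$ converges to $\langle d,Df_w\rangle$ as a distribution.

Let $\lambda$ be a weak limit of the measures $h^{-1}1_{Z_n}\gamma\,dv$. Then $\lambda(V)\le\lim M_k/h$. Let $P$ rank $z$ last, let $P'$ rank $z$ first, and let $Q,Q'$ be arbitrary. We claim that
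$$\big[f^n_z(v)-f^n_z(v+h(e_Q-e_P))\big]+\big[f^n_z(v+h(e_{Q'}-e_{P'}))-f^n_z(v)\big]\le 1_{Z_n}(v).$$
The first bracket is positive only if $z$ wins at $v$ and $k$ voters who rank it last can unseat it. The second is positive only if $z$ loses at $v$ and $k$ voters who rank it first can elect it. Each event is a manipulation, and the two events exclude each other. This proves the claim.

Multiply by $\gamma/h$, pass to the limit, and restrict to $\Sigma_{yz}$. This gives
$$\lambda\ge(\nu_Q-\nu_P+\nu_{P'}-\nu_{Q'})\,dS .$$
Maximizing pointwise over the finitely many choices of rankings gives $\lambda\ge\sigma_1\,dS$. The argument applies under every renaming, so $\lambda(V)\ge C_1^++C_1^-$.

For $R$, let $\lambda_{PQ}$ be a weak limit of the measures
$$\varepsilon^{-1}\,1\big[F_n(v+\varepsilon(e_Q-e_P))\succ_P F_n(v)\big]\,\gamma\,dv .$$
By anonymity, voter 1 has ranking $P$ with conditional probability $n_P/n$. This tends to $1/6$ uniformly on balls. So $\lim 36R/\varepsilon\ge\sum_{P,Q}\lambda_{PQ}(V)$.

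Let $W$ consist of whichever of $y,z$ is preferred by $P$, together with everything that $P$ ranks above it. A move of the winner into $W$ is profitable for $P$. Hence $\lambda_{PQ}\ge\gamma\langle e_Q-e_P,\sum_{w\in W}Df_w\rangle$.

On $\Sigma_{yz}$ this gives density at least $(\nu_Q-\nu_P)_+$ for $P\in U_{yz}$, and at least $(\nu_P-\nu_Q)_+$ for $P\in U_{zy}$. The pairwise distances between three numbers add up to twice their oscillation. So the sum over all $P,Q$ is $2\sigma_2$, and the second inequality follows. ∎

**1.IV The calibration inequality.** Let $p,t:\mathbb R^3\to[0,1]$ be Borel functions of $(a,b,c)$ that vanish where $s\le0$. Assume that the weak derivatives $\partial_ap$ and $(\partial_a+\partial_b-\partial_c)t$ are functions, integrable against $\rho$. Put
$$p_z=p(a,b,c),\qquad p_x=p(b,c,a),\qquad p_y=p(c,a,b),$$
and define $t_z,t_x,t_y$ in the same way. Let
$$g_z=4p_z(s+a)+4t_z(a+b)-4\,\partial_ap_z-2(\partial_a+\partial_b-\partial_c)t_z ,\tag{1}$$
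and define $g_x$ and $g_y$ cyclically.

***Lemma 3*** *If $F$ obeys AG, then $C_2^+\ge\int g_{F(v)}(v)\,\gamma\,dv$. If $t=0$, the same bound holds for $C_1^+$.*

*Proof.* Consider the vector fields
$$\begin{aligned}
\xi_z&=4p_zE_a+t_z(e_{xyz}-e_{zyx}),\\
\xi_x&=4p_xE_b+t_x(e_{yzx}-e_{xzy}),\\
\xi_y&=4p_yE_c+t_y(e_{zxy}-e_{yxz}).
\end{aligned}$$
We have $e_{xyz}-e_{zyx}=2(E_a+E_b-E_c)$ and $\partial_a\rho=-(s+a)\rho$. It follows that $\operatorname{div}(\gamma\xi_w)=-\gamma g_w$.

On $\Sigma_{yz}$,
$$\langle\xi_y-\xi_z,\nu\rangle=L(p_z,p_y)+t_z(\nu_{zyx}-\nu_{xyz})+t_y(\nu_{zxy}-\nu_{yxz}),$$
where $L$ is linear and
$$\begin{aligned}
L(1,0)&=(\nu_{yxz}-\nu_{xyz})+(\nu_{zyx}-\nu_{zxy}),\\
L(0,1)&=(\nu_{yzx}-\nu_{yxz})+(\nu_{zxy}-\nu_{xzy}),\\
L(1,1)&=(\nu_{yzx}-\nu_{xyz})+(\nu_{zyx}-\nu_{xzy}).
\end{aligned}$$
Each of these values is at most $\sigma_1(\nu)$. Each is also at most the sum of the two oscillations in $\sigma_2(\nu)$. By linearity, both bounds hold on all of $[0,1]^2$. The two terms containing $t$ are bounded by two different terms of the last sum in $\sigma_2$. Therefore
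$$\langle\xi_y-\xi_z,\nu\rangle\le\sigma_i(\nu)\tag{2}$$
for $i=2$, and also for $i=1$ when $t=0$. The other two walls are treated cyclically.

Now mollify the functions $p_w,t_w$, and multiply them by a smooth cutoff with values in $[0,1]$. They remain in $[0,1]$, so (2) still holds for the resulting smooth, compactly supported fields $\tilde\xi_w$. By the formula for $Df_w$,
$$\sum_{\{w,w'\}}\int_{\Sigma_{ww'}}\langle\tilde\xi_w-\tilde\xi_{w'},\nu_{ww'}\rangle\,dS=-\sum_w\int f_w\operatorname{div}(\gamma\tilde\xi_w)\,dv .$$
Let the mollification radius tend to zero. Then let the cutoff tend to $1$, with gradient tending uniformly to zero. The right side tends to $\int g_F\,\gamma\,dv$. By (2), the upper limit of the left side is at most the total cost of the walls in $\{s\ge0\}$.

It remains to check that the walls have no area in $\{s=0\}$. The differences of the Borda scores are $3a-s$, $3b-s$ and $3c-s$. So near a point with $s=0$ and $abc\ne0$, one alternative is both the Condorcet winner and the unique Borda winner. By AG, $F$ is constant there. The remaining points of $\{s=0\}$ form an $\mathcal H^4$-null set. ∎

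## Step 2

We now prove Theorem 1. We take $t=0$, so that $\rho g_z=-4\,\partial_a(\rho p)$. We want $p=1$ on the face $a=0$ of $\Omega$. We also want $g_x=g_y=g_z$ on $\Omega$, so that the bound of Lemma 3 does not depend on how the cycle is settled.

**2.I The function $p$ on the cycle.** Put $m=ab+bc+ca$, so that $\rho=e^{m-s^2}$. Define
$$J(s,r)=\int_0^\infty e^{-\tau^2-3s\tau/2}\,\frac{\sinh(\tau\sqrt r)}{\sqrt r}\,d\tau,\qquad K(s,m)=e^{m-s^2}J\big(s,\tfrac{s^2}{4}-m\big).$$
The quotient is read as its power series in $r$, so $J$ and $K$ are analytic on $\mathbb R^2$. Subscripts on $J$ and $K$ denote partial derivatives. We claim that
$$K_{ss}+sK_{sm}+mK_{mm}+2K_m=e^{m-s^2}.\tag{3}$$

To see this, put $s=\alpha+\beta$ and $m=\alpha\beta$. Let $q(\alpha,\beta)=e^{-\alpha^2-\alpha\beta-\beta^2}$, which equals $e^{m-s^2}$. Expanding the exponents shows that
$$(\alpha-\beta)K=\int_0^\infty\big[q(\alpha,\beta+\tau)-q(\alpha+\tau,\beta)\big]\,d\tau .$$
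Apply $\partial_\alpha\partial_\beta$ to both sides. The left side becomes $\alpha-\beta$ times the left side of (3). The right side becomes $\partial_\beta q-\partial_\alpha q=(\alpha-\beta)q$. This proves (3) where $s^2>4m$, and hence everywhere by analyticity.

On $\Omega$, define $p$ by
$$\rho p=\rho+aK_s+a^2K_m .$$
Then $p$ extends continuously to the face $a=0$, where it equals $1$.

On functions of $s$ and $m$ we have $\partial_a=\partial_s+(s-a)\partial_m$. Also $a^2(s-a)=am-abc$. Therefore
$$\partial_a(\rho p)=-s\rho+K_s-abc\,K_{mm}+a\big[K_{ss}+sK_{sm}+mK_{mm}+2K_m-\rho\big].$$
The bracket vanishes by (3), and what remains is symmetric in $a,b,c$. So
$$g_x=g_y=g_z\quad\text{on }\Omega.\tag{4}$$

**2.II The bounds $0<p<1$ on $\Omega$.** With $r=s^2/4-m$, the definition gives
$$1-p=a(2s-a)J+a\big[-J_s+(a-s/2)J_r\big].$$
On $\Omega$ we have $0<m\le s^2/3$. So, with $\ell=3s/2$, we have $|r|\le\ell^2/9$.

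Put $I_j=\int_0^\infty\tau^je^{-\tau^2-\ell\tau}d\tau$. Integration by parts gives
$$\ell I_0+2I_1=1,\qquad \ell I_j+2I_{j+1}=jI_{j-1}\quad(j\ge1).$$
In particular $I_j\le jI_{j-1}/\ell$. Apply this repeatedly to the series
$$J=\sum_{i\ge0}\frac{r^iI_{2i+1}}{(2i+1)!}$$
and to its derivatives. We obtain
$$\begin{aligned}
|J-I_1|&\le I_1\sum_{i\ge1}9^{-i}=\tfrac18I_1,\\
\big|-J_s-\tfrac32I_2\big|&\le\tfrac32I_2\sum_{i\ge1}(i+1)9^{-i}=\tfrac{51}{128}I_2,\\
|J_r|&\le\frac{I_2}{2\ell}\sum_{i\ge1}i\,9^{1-i}=\frac{27}{64s}I_2 .
\end{aligned}$$

Since $|a-s/2|\le s/2$, the bracket in the formula for $1-p$ lies within $\frac{39}{64}I_2$ of $\frac32I_2$. So it lies strictly between $0$ and $3I_2$. Also $0<a(2s-a)\le s^2$. Hence
$$0<1-p<\tfrac94s^2I_1+3sI_2=\ell(\ell I_1+2I_2)=\ell I_0<1 .$$

For $s\ge0$ and $|r|\le s^2/4$, each derivative of the integrand of $J$ is bounded by a polynomial in $\tau$ times $e^{-\tau^2}$. So each derivative of $J$ is bounded there, and $\rho\,\partial_ap$ is integrable on $\Omega$.

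**2.III Proof of (a).** On the set where $a\le0$, $b>0$, $c>0$ and $s>0$, define
$$p=e^{as}\min(1,s/b),\qquad\text{that is,}\qquad \rho p=q(b,c)\min(1,s/b).$$
Put $p=0$ at all remaining points. Then $0\le p\le1$, and $\rho p$ is absolutely continuous on every line parallel to the $a$-axis.

Outside $\Omega$, the derivative $\partial_a(\rho p)$ is nonzero only in the zone
$$a<0,\qquad b,c>0,\qquad 0<s<b .$$
There it equals $q(b,c)/b$. The zone has width $b$ in the direction of $a$, so this derivative is integrable. Thus $p$ meets the requirements of 1.IV.

In the zone, $y$ is the Condorcet winner. It is also the unique Borda winner, because $3b-s>0$ and $s-3a>0$. So AG gives $f_zg_z=0$ outside $\Omega$. The same holds cyclically for $x$ and $y$.

Take a subsequence along which $M_k/h$ tends to its lower limit, which we may assume is finite, and apply Lemma 1. By Lemma 3 and (4),
$$C_1^+\ge-4c_0\int_\Omega\partial_a(\rho p)\,da\,db\,dc=4c_0\int_0^\infty\!\!\int_0^\infty q(b,c)\,db\,dc=\frac{4\pi c_0}{3\sqrt3}.\tag{5}$$
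The same bound holds for $C_1^-$. Since $h=\frac{\sqrt3}{2}k/\sqrt n$, Lemma 2 gives
$$\liminf\frac{\sqrt n}{k}M_k(F_n)\ge\frac{\sqrt3}{2}\cdot\frac{8\pi c_0}{3\sqrt3}=\kappa_1 .$$

**2.IV Proof of (b).** Here we use integer margins. Call a margin *close* if its absolute value is at most $2k$. A coalition of at most $k$ voters cannot change the sign of any other margin. By the local central limit theorem, two margins are close at once with probability $O(k^2/n)$. So we may assume that at most one is close.

**Case 2.IV.1:** $a$ is not close. The two finalists are then fixed, and a majority vote between them cannot be manipulated.

**Case 2.IV.2:** $a$ is close and $bc<0$. Either $z$ beats both rivals and wins regardless, or it loses to both and the first vote decides the election. Again there is no manipulation.

**Case 2.IV.3:** $a$ is close and $bc>0$. A manipulation must overturn the first vote, which requires $-2k\le a<2k$. This allows $2k$ values of the correct parity. Each has probability $(2+o(1))/\sqrt{2\pi n}$.

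Conditionally on such a value of $a$, the pair $(b,c)/\sqrt n$ is asymptotically centered normal with correlation $-1/2$. So $bc>0$ has conditional probability tending to $1/3$.

Together the cases give $M_k\le(\kappa_1+o(1))k/\sqrt n$. Part (a) supplies the reverse inequality.

**2.V Proof of (c).** Suppose the limit is $\kappa_1$, and let $F$ be any subsequential limit from Lemma 1. Then equality holds in (5).

In the proof of Lemma 3 we discarded the nonnegative difference between the two sides of (2). On $\Omega$ the fields are continuous, so the smoothed fields converge to them pointwise. By Fatou's lemma, equality holds in (2) almost everywhere on the walls inside $\Omega$.

Consider such a point of $\Sigma_{yz}$. The linear function $L$ is at most $\sigma_1(\nu)$ on $[0,1]^2$. It attains this value at $(p_z,p_y)$, which is an interior point by 2.II. So $L$ is identically zero and $\sigma_1(\nu)=0$.

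From $\sigma_1(\nu)=0$ we get
$$\nu_{xyz}=\nu_{yxz}=\max\nu,\qquad \nu_{zxy}=\nu_{zyx}=\min\nu .$$
From $L(0,1)=0$ we then get $\nu_{yzx}=\max\nu$ and $\nu_{xzy}=\min\nu$. So $\nu$ is a positive multiple of $\nabla b$. Cyclically, $\nu_{zx}$ is a positive multiple of $\nabla c$, and $\nu_{xy}$ is a positive multiple of $\nabla a$.

It follows that, almost everywhere on $\Omega$, $f_x$ depends only on $(c,a)$, $f_y$ only on $(a,b)$, and $f_z$ only on $(b,c)$. Fix a typical value of $b$ in the identity $f_x=1-f_y-f_z$. This writes $f_x$ as a function of $a$ plus a function of $c$. Since $f_x$ takes at most two values, one of the two summands is constant. So each $f_w$ depends on at most one margin.

If $F$ is not constant on $\Omega$, we may assume that $f_x$ or $f_y$ varies with $a$. The three indicators sum to $1$, so both vary with $a$. Then $f_z$ is constant, and hence zero. By the direction of $\nu_{xy}$, the indicator $f_x$ is nondecreasing in $a$. So $F$ elects $x$ when $a$ exceeds some quota, and $y$ otherwise.

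The other cycle is treated in the same way. Every subsequence has a further subsequence with a limit of this form, which proves (c).

**2.VI Proof of (d).** Suppose that no such $\delta$ exists. A diagonal choice then gives a single sequence that satisfies the hypotheses, satisfies N asymptotically, and has limit $\kappa_1$. Cyclic renaming preserves $\Omega$ and $\gamma$, so a limiting rule elects each alternative on one third of $\Omega$. This contradicts 2.V, and completes the proof of Theorem 1. ∎

## Step 3

We now prove Theorem 2. This time we choose $p$ and $t$ so that, on $\Omega$, the smallest of $g_x,g_y,g_z$ belongs to the maximin winner.

**3.I The functions $p$ and $t$.** On $\Omega$, write $\mu=\max(a,b,c)$ and define
$$p=\begin{cases}\dfrac{s}{2a}&\text{if }b<c\text{ and }a>b+c,\\[4pt]1&\text{otherwise,}\end{cases}
\qquad
t=\begin{cases}\dfrac{\min(\mu-a,\,c)}{\mu}&\text{if }a<b,\\[4pt]0&\text{otherwise.}\end{cases}$$
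Where $-b<a\le0$ and $c>0$, define
$$p=1+a/b,\qquad t=(1+a/b)\min(1,c/b).$$
Put $p=t=0$ at all remaining points. Both functions take values in $[0,1]$ and vanish where $s\le0$.

The function $p$ is locally Lipschitz on almost every line with direction $(1,0,0)$. The function $t$ is locally Lipschitz on almost every line with direction $(1,1,-1)$. Indeed, its jump lies in the plane $a=b$, which is parallel to these lines, and it tends to zero at $c=0$ and at $a=-b$.

The derivatives are $O(1/s)$ on $\Omega$. On the added region, whose width is $b$, they are $O(1/b)$. So they are integrable against $\rho$, and Lemma 3 applies.

On the added region $y$ is the Condorcet winner. So CC gives $f_zg_z=0$ outside $\Omega$, and cyclically for $x$ and $y$.

**3.II Comparing $g_x$, $g_y$ and $g_z$.** By cyclic symmetry, it is enough to consider the part of $\Omega$ where $b<a$ and $b<c$. There maximin elects $z$, and
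$$p_x=p_y=1,\qquad p_z=\min\Big(1,\frac{s}{2a}\Big),\qquad t_z=0,$$
$$t_x=\frac{\min(\mu-b,\,a)}{\mu},\qquad t_y=\frac{\min\big((a-c)_+,\,b\big)}{a}.$$
By (1), we have $g_w=4G_w+2H_w$, where
$$\begin{aligned}
G_z&=p_z(s+a),&H_z&=-2\,\partial_ap_z,\\
G_x&=s+b+t_x(b+c),&H_x&=-(-\partial_a+\partial_b+\partial_c)\,t_x,\\
G_y&=s+c+t_y(c+a),&H_y&=-(\partial_a-\partial_b+\partial_c)\,t_y .
\end{aligned}$$
We show that, almost everywhere, $G_z<G_x,G_y$ and $H_z\le H_x,H_y$.

**Case 3.II.1:** $a<c$. Here $G_z=s+a$ and $H_z=0$. Since $t_y=0$, we have $G_y=s+c>G_z$ and $H_y=0$.

Next, $t_x=\min(c-b,a)/c$. So
$$t_x(b+c)>\min(c-b,a)>a-b,$$
which gives $G_x>G_z$. In the direction $(-1,1,1)$, the numerator of $t_x$ does not increase and the denominator increases. Hence $H_x\ge0$.

**Case 3.II.2:** $c<a<b+c$. Again $G_z=s+a$ and $H_z=0$. Now $t_x=(a-b)/a$ and $t_y=(a-c)/a$. So $t_x(b+c)>a-b$ and $t_y(c+a)>a-c$, which give $G_x,G_y>G_z$. Also
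$$H_x=\frac{a+b}{a^2}>0,\qquad H_y=\frac{a-c}{a^2}>0 .$$

**Case 3.II.3:** $a>b+c$. Now $p_z=s/(2a)$, $t_x=1-b/a$ and $t_y=b/a$. We have
$$G_z=a+\tfrac32(b+c)+\frac{(b+c)^2}{2a}<s+b+c .$$
On the other hand,
$$G_x=s+b+c+b\Big(1-\frac{b+c}{a}\Big),\qquad G_y=s+b+c+\frac{bc}{a},$$
and both exceed $s+b+c$. Finally,
$$H_z=\frac{b+c}{a^2}<\frac{a+b}{a^2}=H_x=H_y .$$

So, almost everywhere on $\Omega$, the maximin winner is the unique minimizer of $g_w$.

**3.III Proof of (a) and (c).** Where maximin elects $z$ in $\Omega$, we have $\rho g_z=-4\,\partial_a(\rho p)$. Also $p=1$ at $a=b$. Put $\theta=\frac12\arccos\frac13$. Integrating over $a>b$, and then writing $c=b+\tau$, gives
$$\int_\Omega\min_wg_w\,\gamma\,dv=3\cdot4c_0\int_0^\infty\!\!\int_0^\infty e^{-(6b^2+4b\tau+\tau^2)}\,db\,d\tau=12c_0\,\frac{\theta}{2\sqrt2}=\frac{3\theta}{\pi^{3/2}} .$$

Take a subsequence along which $R/\varepsilon$ tends to its lower limit, which we may assume is finite, and apply Lemma 1. By Lemma 3,
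$$C_2^+\ge\frac{3\theta}{\pi^{3/2}}+\int_\Omega\big(g_F-\min_wg_w\big)\,\gamma\,dv ,$$
and similarly for $C_2^-$. Lemma 2 now gives
$$\liminf\sqrt n\,R(F_n)\ge\frac{\sqrt3}{2}\cdot\frac1{18}\cdot\frac{6\theta}{\pi^{3/2}}=\kappa_2 .$$

Suppose the limit equals $\kappa_2$. Then the last integral vanishes for every subsequential limit $F$, and so does its counterpart on the other cycle. By 3.II, $F$ is maximin almost everywhere on both cycles. By CC, it is maximin almost everywhere else. This proves (a) and (c).

**3.IV Proof of (b).** Let $a,b,c$ now be the integer margins among voters $2,\dots,n$. Call each of the six quantities
$$a,\quad b,\quad c,\quad a-b,\quad b-c,\quad c-a$$
*close* if its absolute value is at most $2$. Voter 1 cannot change the sign of a quantity that is not close. If none is close, she cannot affect the winner. Two are close at once with probability $O(1/n)$. So we may assume that exactly one is close.

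**Case 3.IV.1:** A margin, say $b$, is close. If $a<0<c$, the election is a majority vote between $y$ and $z$. For the other signs of $a$ and $c$, the winner does not depend on voter 1. No misreport is profitable.

**Case 3.IV.2:** A difference, say $a-b$, is close. Voter 1 can matter only if there is a cycle in which $|c|$ is the largest margin. By symmetry, suppose $0<a<c$. Then the winner is $y$ if the final value of $b-a$ is at least a fixed even threshold, and $z$ otherwise.

The ballots $yzx$ and $yxz$ add $2$ to $b-a$. The ballots $xyz$ and $zyx$ add $0$, and the remaining two ballots subtract $2$. So voter 1 matters for exactly two values of the even integer $b-a$.

At the lower value, only a voter with ranking $xyz$ can gain, and she has two profitable ballots. At the upper value, the same is true of a voter with ranking $zyx$. In each case, $2$ of the $36$ pairs of a ranking and a report are profitable.

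By the local central limit theorem, each of the two values occurs together with $0<a<c$ with probability
$$(1+o(1))\,2\varepsilon c_0\int_0^\infty\!\!\int_0^\infty\rho(u,u,u+\tau)\,du\,d\tau=(1+o(1))\,\frac{\varepsilon\theta}{2\pi^{3/2}} .$$
There are three differences and two cycles. Hence, for maximin,
$$R=(1+o(1))\cdot6\cdot2\cdot\frac2{36}\cdot\frac{\varepsilon\theta}{2\pi^{3/2}}=\frac{\kappa_2+o(1)}{\sqrt n}.$$
This completes the proof of Theorem 2. ∎
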